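# The Exact Cooling Threshold for Convergence of Stochastic Proximal Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRISM minimizes an objective over an unknown feasible set by repeatedly sampling a proximal Gibbs reweighting of the data distribution at temperatures $\tau_k\to0$. Its accumulation points are known to be stationary. We determine when the sequence itself converges. For regular cooling schedules, the iterates converge almost surely on every compact subanalytic problem with data density bounded above and below if and only if $\sum_k\sqrt{\tau_k/k}<\infty$. The stepsize is arbitrary, the feasible set may be singular, and the objective may be nonsmooth. For $\tau_k=k^{-1}(\log k)^{-p}$ the threshold is $p=2$, although the total noise variance is finite for every $p>1$. The extra logarithm comes from the data. A continuous density arbitrarily close to uniform can turn cooling into a pump that carries the iterates around a circle of minimizers forever. We also obtain last-iterate rates.

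## 1 Introduction

We study the recursion

$$
X_{k+1}\mid X_k\sim Q_{\tau_k}(X_k,\cdot),\qquad
Q_\tau(x,dy)\propto\exp\Big[-\frac1\tau\Big(f(y)+\frac{\|y-x\|^2}{2\lambda}\Big)\Big]\mu(dy).
\tag{1}
$$

Wu et al. [1] introduced it, under the name PRISM, to minimize $f$ over an unknown manifold $\mathcal M\subset\mathbb R^D$ represented by a data distribution $\mu$. Under exact sampling, they prove that every accumulation point is stationary if $\sum_k\tau_k(1+|\log\tau_k|)<\infty$. They suggest the schedule

$$
\tau_k=\tau_0(k+1)^{-1-\zeta},\qquad \zeta>0. \tag{2}
$$

This does not say that the algorithm settles on an answer. Symmetries and redundant design variables produce continua of stationary points, along which the iterates could move indefinitely. The kernel also sees the data at a resolution that changes with the temperature, so cooling can itself cause motion. We therefore ask:

> *How fast must the temperature fall for the iterates to converge, and can the data distribution prevent convergence?*

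**Contributions.** The answer is the condition

$$
\sum_{k\ge1}\sqrt{\tau_k/k}<\infty. \tag{3}
$$

First, (3) implies convergence on every problem in the class of Section 2 (Theorem 4.2). This covers (2) for all $\zeta>0$. The main step shows that, for schedules near $1/k$, the displacement over any late time interval is at most that of a random walk, up to a factor $O(\sqrt{\log k})$.

Second, (3) cannot be weakened. For every regular schedule that violates it, we construct a nearly uniform density on a cylinder for which (1), with a linear objective, almost surely fails to converge (Theorem 4.4).

**Table 1.** Informal comparison under exact sampling. The last two rows use (2) with small $\zeta$.

| Property | Smooth problems [1] | Subanalytic problems (this paper) |
|---|---|---|
| Limit behavior | Stationary accumulation points | A single limit, guaranteed exactly under (3) |
| Proximal gap | $O(1/k)$ on average | $O(k^{-1-\zeta}\log k)$ at the last iterate |
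| Distance to the limit | Not addressed | $O(k^{-\zeta/2}\sqrt{\log k})$ |

**Related work.**

*Convergence of iterates.* Łojasiewicz inequalities give convergence of the deterministic proximal method [2]. Stochastic versions are due to Tadić [3], Dereich and Kassing [4], and Qiu, Ma and Milzarek [5]. If $\tau_k$ is read as noise variance per unit time, the weakest of their conditions corresponds to $\zeta>1$. The closest result is [6], which proves convergence of cooled diffusions for $\zeta>1$ and gives a counterexample at $\zeta=1$ when only a Łojasiewicz inequality is assumed. For nonsmooth tame objectives, Lai and Song [7] treat deterministic subgradient steps of order $1/k$.

*Annealing and reversible chains.* Tracking the $L^2$ norm of a density during cooling goes back to Holley and Stroock [8]. Wang and Zhu [9] study logarithmic cooling in singular landscapes. At our much faster schedules, a local Hardy inequality takes the place of a spectral gap. We also use Davies' exponential tilting [10], time reversal as in Crooks [11], and a Gaussian auxiliary variable as in the proximal sampler [12]. Resolving the singularities of a Gibbs measure is standard in singular learning theory [13].

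*Transport by waves.* A traveling wave gives a diffusing particle a net velocity, known as stochastic Stokes drift [14]. Our counterexample produces such a wave from a fixed data distribution.

## 2 Problem Formulation and Motivating Examples

### 2.1 Problem Formulation

*Notation conventions.* The stepsize $\lambda>0$ and the initial point $X_0\in\mathbb R^D$ are arbitrary and fixed. Constants $C$ are deterministic, may depend on the problem and the schedule, and may change between lines. The symbol $\asymp$ denotes comparability up to such constants. As in [1], stationarity is measured by the proximal gap

$$
r(x)=f(x)-\min_{y\in\mathcal M}\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}\ge0,\qquad x\in\mathcal M.
$$

**Assumption 2.1.** The set $\mathcal M\subset\mathbb R^D$ is compact and subanalytic, of dimension $m\ge1$. The function $f:\mathcal M\to\mathbb R$ is continuous and subanalytic.

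Some condition of this kind is needed, since even noiseless descent can cycle on a $C^\infty$ objective.

**Assumption 2.2.** The probability measure $\mu$ has support $\mathcal M$. It has a Borel density $\rho$, bounded above and away from zero, with respect to normalized $m$-dimensional Hausdorff measure on $\mathcal M$.

We do not require the $C^1$ regularity of $\rho$ assumed in [1].

**Assumption 2.3.** The numbers $\epsilon_k=\tau_k/\tau_{k+1}-1$ satisfy $k\epsilon_k\to a\in(0,\infty)$, and $k\tau_k$ is eventually monotone.

We call such schedules *regular*. They include $k^{-a}$ multiplied by any powers of iterated logarithms. A regular schedule is eventually decreasing, with $\tau_k=k^{-a+o(1)}$ and $\tau_{2k}/\tau_k\to2^{-a}$.

### 2.2 Motivating Examples

**Matrix manifolds and singular sets.** Assumption 2.1 covers analytic objectives on spheres, Stiefel manifolds and Grassmannians. It also covers matrices of bounded rank and norm, and objectives computed by ReLU networks.

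**A sampler built from finite data.** Appendix C of [1] replaces $\mu$ by a mixture of uniform distributions on balls around the observations, and samples the resulting kernel exactly. This reference generally has a nonsmooth support and a discontinuous density. It satisfies our assumptions, with $\mathcal M$ the union of the balls, whenever $f$ is continuous and subanalytic there.

### 2.3 The Finite-Length Argument as a Benchmark

The deterministic proof shows that $\sum_k\|x_{k+1}-x_k\|<\infty$. Steps of (1) typically have size at least $\sqrt{\tau_k}$, so this approach needs $\zeta>1$. For slower cooling, the steps must cancel. Subtracting a martingale does not readily show this, because near a discontinuity of $\rho$ the mean step can also have size $\sqrt{\tau_k}$. We obtain the cancellation from reversibility.

## 3 Reversibility of Proximal Refinement

### 3.1 A Symmetric Pair Energy

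For $x,y\in\mathcal M$, define

$$
H(x,y)=f(x)+f(y)+\frac{\|x-y\|^2}{2\lambda},\qquad F(x)=\min_{y\in\mathcal M}H(x,y)=2f(x)-r(x).
$$

Given a level $c\in\mathbb R$, write $G=H-c$ and $\Delta=F-c$. Then

$$
2G(x,y)\ge(\Delta+r)(x)+(\Delta+r)(y). \tag{4}
$$

Set

$$
\Gamma_\tau=e^{-G/\tau}\,\mu\otimes\mu,\qquad \pi_\tau(x)=\int e^{-G(x,y)/\tau}\mu(dy).
$$

The kernel $Q_\tau$ has density $q_\tau(x,y)=e^{-G(x,y)/\tau}/\pi_\tau(x)$ with respect to $\mu$. Since $G$ is symmetric, it is reversible for $\pi_\tau\mu$. For bounded Borel $u$ on $\mathcal M$, put

$$
\mathsf N_\tau(u)=\int u^2\pi_\tau\,d\mu,\qquad
\mathsf P_\tau(u)=\int u(x)u(y)\,d\Gamma_\tau,\qquad
\mathsf D_\tau=\mathsf N_\tau-\mathsf P_\tau .
$$

**Proposition 3.1.** *Let $u,v$ be bounded Borel functions on $\mathcal M$.*

*(a) We have $0\le\mathsf P_\tau(u)\le\mathsf N_\tau(u)$, and for every $\theta\in\mathbb R^D$,*

$$
\int u(x)v(y)e^{\langle\theta,y-x\rangle}d\Gamma_\tau\le e^{\lambda\tau\|\theta\|^2/2}\sqrt{\mathsf P_\tau(u)\mathsf P_\tau(v)}.
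$$

*(b) There is $U\in C^1(\mathbb R^{2D})$ such that*

$$
\int\big(u(x)-U(x,y)\big)^2d\Gamma_\tau+\frac{\lambda\tau}2\int\|\nabla U\|^2d\Gamma_\tau\le\mathsf D_\tau(u).
$$

Neither statement uses the geometry of $\mathcal M$.

### 3.2 The Cost of Lowering the Temperature

Cooling changes the reversible measure. The next result shows that one sampling step compensates for most of that change.

**Proposition 3.2.** *Under Assumptions 2.1–2.3, fix $c\in\mathbb R$. There are $\delta_0,\eta>0$, depending only on $(\mathcal M,f,\lambda,c)$, with the following property. For all large $k$ and every bounded Borel $u\ge0$ vanishing outside $B_c=\{x:\Delta(x)\le\delta_0\}$,*

$$
\mathsf P_{\tau_k}(u)\le e^{\kappa_k}\,\mathsf N_{\tau_{k+1}}(u),\qquad
\kappa_k=C\Big(\frac1k+\frac{k^{-2-\eta}}{\tau_k}\Big).
$$

For schedules near $1/k$, these costs sum to only $O(\log k)$.

## 4 Convergence Guarantees

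### 4.1 Estimates Along the Trajectory

**Theorem 4.1.** *Under Assumptions 2.1–2.3, there is $\zeta_0>0$, depending only on $(\mathcal M,f,\lambda)$, for which the following holds. Put $\Lambda_k=\log k+k^{-1-\zeta_0}/\tau_k$. Almost surely, $f(X_k)$ has a limit $f_\infty$, and for all sufficiently large $j$ and all $k>j$,*

$$
|f(X_k)-f_\infty|+r(X_k)\le C\tau_k\Lambda_k, \tag{5}
$$

$$
\|X_k-X_j\|^2\le C\Lambda_k\sum_{i=j}^{k-1}\tau_i. \tag{6}
$$

The temperatures need not be summable here. If $a<1+\zeta_0$, then $\Lambda_k\sim\log k$, and the degeneracy of the problem affects only the constants.

### 4.2 Convergence to a Single Point

**Theorem 4.2.** *Under Assumptions 2.1–2.3 and condition (3), $X_k$ converges almost surely to a point $X_\infty\in\mathcal M$ with $r(X_\infty)=0$.*

**Corollary 4.3.** *For the schedule (2), put $\zeta'=\min(\zeta,\zeta_0)$. Almost surely,*

$$
|f(X_k)-f(X_\infty)|+r(X_k)=O(k^{-1-\zeta'}\log k),\qquad
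\|X_k-X_\infty\|=O\big(k^{-\zeta'/2}\sqrt{\log k}\big).
$$

For $\zeta\le\zeta_0$, the power $\zeta/2$ is optimal. For a constant objective and uniform data on a circle, the remaining angular displacement is asymptotically normal with variance $\asymp k^{-\zeta}$.

### 4.3 Necessity of the Cooling Condition

**Theorem 4.4.** *Let $\mathcal M=\{(\cos z,\sin z,y):0\le y\le1\}$ and $f=y$. Suppose that a regular schedule violates (3). For every $\lambda,\varepsilon>0$, there is a continuous positive density with $|\rho-1|\le\varepsilon$ such that, from every $X_0$, the sequence $X_k$ almost surely does not converge.*

*If also $\sum_k\tau_k<\infty$, the iterates wind around the cylinder infinitely often, and every minimizer is an accumulation point.*

For example, $\tau_k=k^{-1}(\log k\,\log\log k)^{-2}$ satisfies the summability condition of [1] but violates (3). With uniform data and this schedule, the same problem has convergent iterates, because the angular increments are independent and centered with summable variances. The failure is therefore caused by the density.

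At temperature $\tau$, the kernel sees the data at height about $\tau$. We place a faint spiral pattern in the density near the bottom circle. As $\tau$ falls, the visible part of the pattern rotates and drags the iterate along. The drift per step can be of order $\sqrt{\tau_k/k}$, up to a factor that vanishes as slowly as we wish.

## 5 Concluding Remarks

Among regular schedules, (3) is necessary and sufficient for convergence throughout the class of Assumptions 2.1 and 2.2.

The results concern exact sampling from a fixed reference, which may be a fitted one. They do not assert that the limit is a local minimizer. The counterexample uses a density that is only continuous. For the smaller class of $C^1$ densities, (3) is sufficient and $\sum_k\tau_k<\infty$ is necessary, but we have not located the threshold between them.

## References

1. R. Wu, J. Ai, T. S. Bartels, X. Liu, Y. Wu, Y. Mao, T. Li, C. Courcoubetis. Riemannian optimization on unknown manifolds via stochastic proximal refinement. arXiv preprint, October 2026.
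2. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
3. V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.
4. S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
5. J. Qiu, B. Ma, A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.
6. S. Dereich, S. Kassing. Cooling down stochastic differential equations: almost sure convergence. *Stochastic Process. Appl.* 152, 2022.
7. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
8. R. Holley, D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.
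9. Y. Wang, L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
10. E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.
11. G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Stat. Phys.* 90, 1998.
12. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
13. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
14. K. M. Jansons, G. D. Lythe. Stochastic Stokes drift. *Phys. Rev. Lett.* 81, 1998.
15. E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

## Appendix A. Structural Estimates

### A.1 Proof of Proposition 3.1

Put $s=\lambda\tau$. We use the identity

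$$
\frac{\|x-y\|^2}{2s}+\frac2s\Big\|w-\frac{x+y}2\Big\|^2=\frac{\|x-w\|^2+\|y-w\|^2}{s}. \tag{7}
$$

(a) Let $Tu(w)=\int e^{-\|x-w\|^2/s-f(x)/\tau}u(x)\mu(dx)$. Completing the square gives

$$
\langle\theta,y-x\rangle-\frac{\|x-y\|^2}{2s}=\frac{s\|\theta\|^2}2-\frac{\|x-(y-s\theta)\|^2}{2s}.
$$

Apply (7) to $x$ and $y-s\theta$, and integrate over $w$. For a constant $C_\tau>0$ independent of $u,v,\theta$,

$$
\int u(x)v(y)e^{\langle\theta,y-x\rangle}d\Gamma_\tau=C_\tau e^{s\|\theta\|^2/2}\int Tu(w)\,Tv(w+s\theta)\,dw .
$$

In particular, $\mathsf P_\tau(u)=C_\tau\|Tu\|_{L^2}^2\ge0$, and Cauchy–Schwarz gives the tilted bound. By symmetry, $\mathsf D_\tau(u)=\frac12\int(u(x)-u(y))^2d\Gamma_\tau\ge0$.

(b) By homogeneity, normalize $\Gamma_\tau$ to a probability measure. Draw $(X,Y)\sim\Gamma_\tau$ and an independent standard Gaussian $\xi$, and set $W=(X+Y+\sqrt s\,\xi)/2$. By (7), $X$ and $Y$ are independent and identically distributed given $W$.

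Define $\bar u(W)=\mathbb E[u(X)\mid W]$ and $U(x,y)=\mathbb E\,\bar u((x+y+\sqrt s\,\xi)/2)$. Then $U$ is smooth, and

$$
\mathsf D_\tau(u)=\mathbb E\big(u(X)-\bar u(W)\big)^2
=\mathbb E\big(u(X)-U(X,Y)\big)^2+\mathbb E\operatorname{Var}\big(\bar u(W)\mid X,Y\big).
$$

Differentiating the Gaussian density gives $\nabla_xU=\nabla_yU=s^{-1/2}\mathbb E[\xi\,\bar u(W)\mid X=x,Y=y]$. Bessel's inequality then bounds $\frac s2\|\nabla U\|^2$ by the conditional variance. ∎

### A.2 Monomial Charts

We use the following standard facts.

- **Uniformization** [15, Theorem 0.1]. A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.
- **Finiteness** [15]. The fibers of an analytic map on a compact analytic manifold have a uniformly bounded number of connected components. A real-valued analytic function on such a manifold has finitely many critical values.
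- **Hironaka's resolution**, in simultaneous form [13, Chapter 2]. Given finitely many nonzero analytic germs at a point of $\mathbb R^d$, there is a proper analytic map from a $d$-dimensional analytic manifold onto a neighborhood of that point, which is an isomorphism off a proper analytic subset. Near each point of the manifold, there are coordinates in which the pulled-back functions and the Jacobian are monomials times nonvanishing analytic functions.

**Lemma A.1.** *For each $c$, there are finitely many maps $\Phi=(\Phi_1,\Phi_2):[0,1]^{2m}\to\mathcal M\times\mathcal M$ whose images cover $\mathcal M\times\mathcal M$, such that:*

1. *$\Phi$ and $f\circ\Phi_2$ extend analytically to a neighborhood of the cube.*
2. *Either $G\circ\Phi$ has no zero, or $G\circ\Phi(t)=\sigma t^\alpha$ for some $\sigma\in\mathbb R$ and some nonzero multi-index $\alpha$.*
3. *$\mu\otimes\mu\asymp\sum_\Phi\Phi_*(t^\beta dt)$, with exponents $\beta=\beta(\Phi)\ge0$.*

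*Proof.* Uniformize the graph of $f$. This gives a compact analytic manifold $N$ and an analytic surjection $\varphi:N\to\mathcal M$ with $f\circ\varphi$ analytic.

Discard the components on which $\varphi$ has rank less than $m$ everywhere. Their image is $\mu$-null. The remaining image is compact and has full measure, so it is still $\mathcal M$.

In local coordinates, let $J^2=\det(D\varphi^\top D\varphi)$. By the area formula, almost every fiber is finite, and finite fibers have uniformly bounded cardinality. Hence $\mu\asymp\varphi_*(J\,dt)$.

Near each point of $N\times N$, resolve the two factors $J^2$ together with $G\circ(\varphi\times\varphi)$. If the last function vanishes identically, omit it and take $\sigma=0$. Where its monomial is nonconstant, absorb the nonvanishing factor, up to sign, into one coordinate. By properness and compactness, finitely many closed coordinate cubes suffice. Split them into orthants and rescale. Change of variables gives property 3. ∎

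**Lemma A.2.**

*(a) For $\tau\le1/2$, we have $\tau^Ce^{-\Delta/\tau}\le\pi_\tau\le e^{-\Delta/\tau}$, with $C$ independent of $c$.*

*(b) The set $\mathcal C=\{F(x):r(x)=0\}$ is finite.*

*For each $c$, there are also $\delta_0\in(0,1/2]$ and $\eta\in(0,1/4]$ such that:*

*(c) $\Delta(x)^{2-2\eta}\le Cr(x)$ whenever $0<\Delta(x)\le\delta_0$.*

*(d) For every $U\in C^1(\mathbb R^{2D})$ and $\delta\ge\tau>0$,*

$$
\int_{0<G\le2\delta_0}GU^2\,d\Gamma_\tau\le C\delta\int U^2\,d\Gamma_\tau+C\tau^2\delta^{2\eta-1}\int\|\nabla U\|^2d\Gamma_\tau .
$$

*Proof.* (a) The upper bound follows from $G(x,y)\ge\Delta(x)$. For the lower bound, let $y_*$ minimize $H(x,\cdot)$ and write $(x,y_*)=\Phi(t_*)$. Points $t$ of the cube within distance $\tau$ of $t_*$ satisfy $H(x,\Phi_2(t))\le F(x)+C\tau$. They have $t^\beta dt$-measure at least $\tau^C$. Property 3 gives $\mu\{y:H(x,y)\le F(x)+C\tau\}\ge\tau^C$, which proves the bound. Changing $c$ multiplies all three expressions by the same factor.

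(b) If $r(x)=0$, then $f(y)\ge f(x)-\|y-x\|^2/(2\lambda)$ on $\mathcal M$. Every preimage of $x$ is therefore a critical point of $f\circ\varphi$. So $F(x)=2f(x)$ takes finitely many values.

For the other parts, choose $\delta_0\le1/2$ so that $|G\circ\Phi|>2\delta_0$ in every chart without zeros. The set $\{0<G\le2\delta_0\}$ then meets only charts with $\sigma>0$. Let $\eta$ be the minimum of $1/4$ and the numbers $1/|\alpha|$ for these charts.

Each such cube is covered by the sets

$$
R_i=\{t:t_i\le t_l\text{ for all }l\text{ with }\alpha_l\ge1\},\qquad \alpha_i\ge1.
$$

On $R_i$ we have $\sigma t_i^{|\alpha|}\le G$, and hence

$$
t_i\le CG^\eta. \tag{8}
$$

(c) We may assume $r(x)<\Delta(x)$. Then $g=G(x,x)=\Delta(x)+r(x)$ lies in $(0,2\delta_0]$, so $(x,x)=\Phi(t)$ with $t$ in some $R_i$.

Multiply $t_i$ by $1-h$, where $h\in[0,1]$. The new point $(x',y')$ satisfies $G(x',y')\le(1-h)g$. By (8), it lies within $Chg^\eta$ of $(x,x)$. Applying the definition of $r(x)$ to $x'$ and to $y'$ gives

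$$
G(x',y')\ge g-2r(x)-C_1h^2g^{2\eta},\qquad C_1\ge1.
$$

Take $h=g^{1-2\eta}/(2C_1)$. Then $r(x)\ge g^{2-2\eta}/(8C_1)$, and $g\ge\Delta(x)$.

(d) Put $w=U\circ\Phi$ and $d\omega=t^\beta e^{-G/\tau}dt$. With the other coordinates fixed, $R_i$ is an interval $0\le t_i\le T$. Therefore

$$
\int_{R_i}\partial_i\big(t_i\,t^\beta w^2e^{-G/\tau}\big)\,dt\ge0 .
$$

Since $t_i\partial_iG=\alpha_iG$, expanding the derivative and using (8) gives

$$
\int_{R_i}Gw^2d\omega\le C\tau\int_{R_i}w^2d\omega+C\tau\int_{R_i}G^\eta|w|\,|\partial_iw|\,d\omega .
$$

Because $G^\eta\le(G+\delta)^{1/2}\delta^{\eta-1/2}$, the last term is at most

$$
\frac12\int_{R_i}(G+\delta)w^2d\omega+C\tau^2\delta^{2\eta-1}\int_{R_i}|\partial_iw|^2d\omega .
$$

Absorb $\frac12\int Gw^2d\omega$ on the left, and use $|\partial_iw|\le C\|\nabla U\|\circ\Phi$. Summing over $i$ and the charts proves (d) by property 3. ∎

### A.3 Proof of Proposition 3.2

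Take $\delta_0$ and $\eta$ from Lemma A.2. Write

$$
\tau=\tau_k,\quad \epsilon=\epsilon_k\asymp1/k,\quad \tau'=\frac\tau{1+\epsilon},\quad
\delta=\tau+\epsilon^{1+2\eta},\quad \gamma=\frac{\epsilon\delta}\tau\ge\epsilon .
$$

Note that $\epsilon\delta^{2\eta-1}\le\epsilon^{4\eta^2}$. After substituting $u\sqrt{\pi_{\tau'}}$, it suffices to bound the quadratic form on $L^2(B_c,\mu)$ with kernel

$$
K(x,y)=\frac{e^{-G(x,y)/\tau}}{\sqrt{\pi_{\tau'}(x)\pi_{\tau'}(y)}} .
$$

By (4) and Lemma A.2(a),

$$
K(x,y)\le k^Ce^{\phi(x)+\phi(y)},\qquad \phi=\frac{\epsilon\Delta-r}{2\tau}. \tag{9}
$$

Where $\Delta\le\delta$, we have $\phi\le\gamma/2$. Where $\delta<\Delta\le\delta_0$, Lemma A.2(c) gives $r\ge C^{-1}\epsilon^{1-4\eta^2}\Delta$. On that set, for large $k$,

$$
\phi\le-C^{-1}\epsilon^{-4\eta^2}\,\frac{\epsilon\Delta}\tau\le0. \tag{10}
$$

Let $\gamma_0\le1/8$ be a small constant, chosen below.

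**The case $\gamma\ge\gamma_0$.** By (9), the form is bounded by $k^Ce^\gamma\le e^{C\gamma\log k}$. In this case $\gamma\le2\epsilon^{2+2\eta}/\tau$ for large $k$. Hence $\gamma\log k\le Ck^{-2-\eta}/\tau$, as required.

**The case $\gamma<\gamma_0$.** Set $\delta_1=\min\{\delta_0,\tau/(8\epsilon)\}$ and $B'=\{\Delta\le\delta_1\}$. On $B_c\setminus B'$ we have $\Delta>\tau/(8\epsilon)>\delta$. By (9) and (10), $K\le\epsilon$ outside $B'\times B'$ for large $k$. That part of the kernel contributes at most $\epsilon$ to the form bound.

Now suppose that $u$ vanishes outside $B'$. Abbreviate $\mathsf N=\mathsf N_\tau(u)$ and $\mathsf N'=\mathsf N_{\tau'}(u)$, and write $\mathsf P,\mathsf D$ for the other two forms at temperature $\tau$. Then

$$
\mathsf N-\mathsf N'=\int u(x)^2\big(1-e^{-\epsilon G/\tau}\big)d\Gamma_\tau
\le\frac\epsilon\tau\int_{0<G\le2\delta_1}Gu(x)^2d\Gamma_\tau+\int_{G>2\delta_1}u(x)^2d\Gamma_\tau .
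$$

By Lemma A.2(a), the last integral is at most $k^Ce^{-\delta_1/\tau}\mathsf N$. This is at most $\epsilon\mathsf N$, because $\delta_1/\tau$ exceeds a positive power of $k$.

For the other term, take $U$ from Proposition 3.1(b). Use $u^2\le2(u-U)^2+2U^2$, the bound $\epsilon G/\tau\le1/4$ on the domain of integration, and Lemma A.2(d). Since $\int U^2d\Gamma_\tau\le2\mathsf N+2\mathsf D$, the term is at most

$$
\tfrac12\mathsf D+C\gamma(\mathsf N+\mathsf D)+C\epsilon\delta^{2\eta-1}\mathsf D .
$$

Substituting $\mathsf N=\mathsf P+\mathsf D$ gives

$$
(1-C\gamma)\mathsf P+\big(\tfrac12-C\gamma-C\epsilon^{4\eta^2}\big)\mathsf D\le\mathsf N',
$$

with $C$ independent of $\gamma_0$. For small $\gamma_0$ and large $k$, it follows that $\mathsf P\le e^{C\gamma}\mathsf N'$. The full form is therefore bounded by $e^{C\gamma}+\epsilon\le e^{\kappa_k}$. ∎

## Appendix B. Proofs of Convergence

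Throughout this appendix, a subscript $k$ on $\pi,q,\Gamma,\mathsf N,\mathsf P$ stands for $\tau_k$.

### B.1 Convergence of Values

**Lemma B.1.** *Almost surely, $F(X_k)$ converges to some $F_\infty\in\mathcal C$, and for all large $k$,*

$$
F(X_k)-F_\infty\ge-C\tau_k\log k,\qquad
r(X_k)\le F(X_k)-F_\infty+C\tau_k\log k. \tag{11}
$$

*Proof.* Lemma A.2(a) gives $q_\tau\le\tau^{-C}$. So for large $j$, the density of $X_j$ with respect to $\mu$ is at most $j^C$. For $j<k\le2j$, define

$$
W_{jk}=\prod_{i=j}^{k-1}\frac{\pi_i(X_i)}{\pi_i(X_{i+1})},
$$

which does not depend on the level $c$.

Multiplying the path density by $W_{jk}$ replaces each $q_i(x_i,x_{i+1})$ by $q_i(x_{i+1},x_i)$. Integrating in the order $x_j,x_{j+1},\dots$ gives $\mathbb EW_{jk}\le j^C$. By Markov's inequality and Borel–Cantelli, almost surely $\log W_{jk}\le C\log j$ for all large $j$ and all $k\in(j,2j]$.

Suppose that $F(X_i)$ attains its maximum over $j\le i\le2j$ at an index $k>j$. Choose $c=F(X_k)$ and write

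$$
\log W_{jk}=\log\pi_j(X_j)+\sum_{i=j+1}^{k-1}\log\frac{\pi_i(X_i)}{\pi_{i-1}(X_i)}-\log\pi_{k-1}(X_k).
$$

By Lemma A.2(a), the first term is at least $(F(X_k)-F(X_j))/\tau_j-C\log j$, and $-\log\pi_{k-1}(X_k)\ge0$. Jensen's inequality gives $\pi_i\ge\pi_{i-1}^{1+\epsilon_{i-1}}$. Since $\Delta(X_i)\le0$, each summand is at least $-C\epsilon_{i-1}\log j$. These $\epsilon_{i-1}$ have a bounded sum, so

$$
\max_{j\le i\le2j}F(X_i)\le F(X_j)+C\tau_j\log j .
$$

Apply this at $j,2j,4j,\dots$. The errors decrease geometrically, so the bound extends to all $i\ge j$. Thus $F(X_k)$ converges, and the first inequality in (11) holds.

Lemma A.2(a) also gives

$$
\mathbb P\big(H(X_k,X_{k+1})>F(X_k)+t\big)\le k^Ce^{-t/\tau_k}.
$$

Hence $H(X_k,X_{k+1})\le F(X_k)+C\tau_k\log k$ eventually. Together with (4), this yields

$$
r(X_k)\le F(X_k)-F(X_{k+1})+C\tau_k\log k.
$$

The second inequality in (11) follows. In particular, $r$ vanishes at every accumulation point, so $F_\infty\in\mathcal C$. ∎

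### B.2 Proof of Theorem 4.1

Let $\eta$ be the smallest of the exponents in Proposition 3.2 over $c\in\mathcal C$, and set $\zeta_0=\eta/2$. If $a<1+\eta$, the series $\sum_i i^{-2-\eta}/\tau_i$ converges. Otherwise, its $k$th partial sum is at most $k^{a-1-\eta+o(1)}$. In both cases,

$$
\sum_{i<k}\kappa_i\le C\Lambda_k. \tag{12}
$$

By Lemma B.1, almost every trajectory belongs to one of the countably many events

$$
\Omega_{c,n}=\{F_\infty=c,\ X_i\in B_c\text{ for all }i\ge n\},\qquad c\in\mathcal C,\ n\text{ large}.
$$

Fix $c$ and $n$, and let $\mathcal A_k=\{X_n,\dots,X_k\in B_c\}$.

Fix also $j\ge n$ and $\theta\in\mathbb R^D$, and put $\theta_i=\theta\mathbf 1_{i\ge j}$. For $k\ge n$, define $h_k$ by

$$
\int_Ah_k\pi_k\,d\mu=\mathbb E\Big[\exp\Big(\sum_{i=n}^{k-1}\langle\theta_i,X_{i+1}-X_i\rangle\Big);\ \mathcal A_k,\ X_k\in A\Big].
$$

Each $h_k$ is bounded, nonnegative and zero outside $B_c$. The Markov property and Propositions 3.1(a) and 3.2 give

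$$
\begin{aligned}
\mathsf N_{k+1}(h_{k+1})&=\int h_k(x)h_{k+1}(y)e^{\langle\theta_k,y-x\rangle}d\Gamma_k\\
&\le e^{\lambda\tau_k\|\theta_k\|^2/2}\sqrt{\mathsf N_k(h_k)\,e^{\kappa_k}\,\mathsf N_{k+1}(h_{k+1})}.
\end{aligned}
$$

Therefore $\mathsf N_{k+1}(h_{k+1})\le e^{\kappa_k+\lambda\tau_k\|\theta_k\|^2}\mathsf N_k(h_k)$.

For $k>j$, put $T=\sum_{i=j}^{k-1}\tau_i$. We have $\pi_k\le e^{-t/\tau_k}$ on $\{\Delta\ge t\}$. Iterating the last inequality and using (12) and Cauchy–Schwarz, we obtain for every real $t$

$$
\mathbb E\big[e^{\langle\theta,X_k-X_j\rangle};\ \mathcal A_k,\ \Delta(X_k)\ge t\big]
\le C_n\exp\Big(C\Lambda_k+\frac{\lambda T\|\theta\|^2}2-\frac t{2\tau_k}\Big). \tag{13}
$$

Here $C_n=\mathsf N_n(h_n)^{1/2}$ is finite and independent of $j,k,\theta,t$.

First take $\theta=0$ and $t=C'\tau_k\Lambda_k$ with $C'$ large. By Borel–Cantelli, $\Delta(X_k)\le C'\tau_k\Lambda_k$ eventually on $\Omega_{c,n}$. Since $f=(F+r)/2$, this and (11) prove (5) with $f_\infty=F_\infty/2$.

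Next take $t=-C\tau_k\log k$, as in (11). Let $\theta$ be $\pm R/(\lambda T)$ times a coordinate vector. Markov's inequality and (13) give

$$
\mathbb P\big(\mathcal A_k,\ \Delta(X_k)\ge t,\ \|X_k-X_j\|_\infty\ge R\big)
\le2DC_n\exp\Big(C\Lambda_k-\frac{R^2}{2\lambda T}\Big).
$$

For $R^2=C'\Lambda_kT$ with $C'$ large, the right side is $O(k^{-3})$. It is therefore summable over all pairs $n\le j<k$. By (11), the condition $\Delta(X_k)\ge t$ eventually holds on $\Omega_{c,n}$. Borel–Cantelli now proves (6). ∎

### B.3 Proofs of Theorem 4.2 and Corollary 4.3

Condition (3) forces $a\ge1$, and it forces $k\tau_k$ to be eventually nonincreasing.

If $a>1$, then (6) gives

$$
\max_{j<k\le2j}\|X_k-X_j\|^2\le C\big(j\tau_j\log j+j^{-\zeta_0}\big).
$$

The square roots are summable along $j,2j,4j,\dots$, so $X_k$ converges. For the schedule (2), this summation and (5) prove Corollary 4.3.

If $a=1$, then $\Lambda_k\sim\log k$. Monotonicity of $i\tau_i$ gives $\sum_{i=j}^{j^2}\tau_i\le Cj\tau_j\log j$. By (6) and monotonicity again,

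$$
\max_{j<k\le j^2}\|X_k-X_j\|\le C\sqrt{j\tau_j}\,\log j\le C\sum_{\sqrt j\le i<j}\frac{\sqrt{i\tau_i}}i .
$$

For $j=2^{2^l}$, the sums on the right run over disjoint ranges. Their total is finite by (3), so $X_k$ is Cauchy.

In both cases, $r(X_\infty)=0$ by (5) and the continuity of $r$. ∎

## Appendix C. Constructing a Density That Prevents Convergence

We prove Theorem 4.4. Write $X_k=(z_k,y_k)$, lifting the angle to $\mathbb R$ with increments in $[-\pi,\pi)$.

When $\rho=1$, the angular increments are independent, with densities proportional to

$$
\exp\Big(-\frac{1-\cos t}{\lambda\tau_k}\Big),\qquad |t|\le\pi. \tag{14}
$$

This law is symmetric. Its variance is $\lambda\tau_k(1+o(1))$, and its third absolute moment is $O(\tau_k^{3/2})$. If $\sum_k\tau_k=\infty$, the three-series theorem shows that $z_k$, and hence $X_k$, almost surely does not converge.

We may therefore assume $\sum_k\tau_k<\infty$. Since (3) fails, $a=1$, and $S_k=k\tau_k$ eventually decreases to zero.

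### C.1 The Density

Put $L_k=\log(1/\tau_k)$ and $\ell_k=L_{k+1}-L_k\sim1/k$. Let $k_j$ be the first index with $S_k\le4^{-j}$. Call the range $k_j\le k<k_{j+1}$ *stage $j$*, and set

$$
b_j=L_{k_j},\qquad T_j=b_{j+1}-b_j.
$$

We have $\log(S_k/S_{k+1})=o(\ell_k)$, while $S_{k_j}/S_{k_{j+1}}\to4$. Hence $T_j\to\infty$. Keep only the stages $j\ge j_0$, with $j_0$ so large that $b_j>0$, $T_j\ge4$, and $S_k$ is nonincreasing on these stages.

Stage $j$ contributes $\asymp2^{-j}T_j$ to the series (3). Thus

$$
\sum_j2^{-j}T_j=\infty. \tag{15}
$$

Choose continuous functions $\chi_j:\mathbb R\to[0,1]$, supported in $(b_j,b_{j+1})$ and equal to one on $[b_j+1,b_{j+1}-1]$. Define

$$
\rho(z,y)=1+\sum_{j\ge j_0}A_j\,\chi_j(-\log y)\cos(2^jz+\log y),\qquad \rho(z,0)=1.
$$

The amplitudes $0<A_j\le\min(\varepsilon,1/2)$ will be chosen to tend to zero. The summands have disjoint supports and zero mean in $z$. So $\rho$ is a continuous probability density with $|\rho-1|\le\varepsilon$.

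### C.2 Reduction to the Angle

Define an auxiliary chain by deleting the factor $e^{-(y'-y)^2/(2\lambda\tau_k)}$ from the kernel and allowing all $y'\ge0$, with $\rho=1$ for $y'>1$. Its next height has density at most three times the exponential density with mean $\tau_k$.

The true kernel is obtained from the auxiliary one by rejection sampling, with acceptance probability $\mathbf 1_{y'\le1}e^{-(y'-y)^2/(2\lambda\tau_k)}$. Their total variation distance is therefore at most $C(\tau_k+y^2/\tau_k)$.

Start both chains from $X_n$ at time $n$. Given $X_n$, they can be coupled to agree forever except with probability

$$
Cy_n^2/\tau_n+C\sum_{k\ge n}\tau_k .
$$

Only points with $y=0$ have zero proximal gap. Theorem 4.1 thus gives $y_n=O(\tau_n\log n)$, so this bound tends to zero almost surely. It suffices to prove that $z_k\to+\infty$ almost surely for the auxiliary chain, from any starting time and state.

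The auxiliary angular increment has the law (14), reweighted by $\bar\rho_k(z_{k+1})$, where

$$
\bar\rho_k(z)=\mathbb E\,\rho(z,\tau_kE),\qquad E\sim\operatorname{Exp}(1).
$$

Define the wave profile

$$
p_A(\xi)=1+A\,\mathbb E\cos(\xi+\log E).
$$

For $A>0$ it is nonconstant, because $\mathbb E\,e^{\mathrm i\log E}$ is the value of Euler's gamma function at $1+\mathrm i$, which is nonzero.

For $k$ in stage $j$, let $d_k=\min(L_k-b_j,\ b_{j+1}-L_k)$. Then

$$
\big|\partial_z^l\big[\bar\rho_k(z)-p_{A_j}(2^jz-L_k)\big]\big|\le C2^{jl}e^{-d_k},\qquad l=0,1,2. \tag{16}
$$

To see this, use $\mathbb P(|\log E|>t)\le2e^{-t}$. Removing the cutoff $\chi_j$ and deleting the earlier summands costs $C2^{jl}e^{-d_k}$. A later summand $i>j$ contributes at most $C2^{il}e^{-d_k-4(i-j-1)}$, and these terms sum to the same order.

Put

$$
\xi=2^jz_k-L_k,\qquad Z=2^j(z_{k+1}-z_k),\qquad \nu_k=\tfrac12\lambda4^jS_k\in[\lambda/8,\lambda/2].
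$$

Before reweighting, $Z$ is symmetric, with variance $2\nu_k\ell_k(1+o(1))$ and third absolute moment $O(k^{-3/2})$. As a function of $Z$, the weight is at least $1/2$ and has bounded $C^2$ norm, by (16). Taylor expansion of the weight gives, conditionally on $z_k$,

$$
\begin{gathered}
\mathbb EZ=\ell_k\Big(2\nu_k\frac{p_{A_j}'(\xi)}{p_{A_j}(\xi)}+O(e^{-d_k})+o(1)\Big),\\
\mathbb EZ^2=\ell_k\big(2\nu_k+o(1)\big),\qquad \mathbb E|Z|^3=o(\ell_k).
\end{gathered}
\tag{17}
$$

These errors are uniform in the state and in the choice of amplitudes.

### C.3 A Coordinate With Positive Drift

For $A\in[0,1/2]$ and $\nu\in[\lambda/8,\lambda/2]$, set

$$
w=p_A^2,\qquad J(\xi)=\int_0^\infty e^{-t}w(\xi+\nu t)\,dt,\qquad M=\frac1{2\pi}\int_0^{2\pi}\frac Jw\,d\xi .
$$

Integration by parts gives $J-\nu J'=w$. By Jensen's inequality, the average of $w(\cdot+h)/w$ is at least one, with equality only if $h$ is a period of $w$. Hence $M>1$ when $A>0$.

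Define the periodic function $\psi=\psi_{A,\nu}$ by $\psi(0)=0$ and $1+\psi'=J/(Mw)$. Then

$$
\nu\psi''+2\nu\frac{p_A'}{p_A}(1+\psi')-\psi'=1+\frac{\nu J'-J}{Mw}=1-\frac1M. \tag{18}
$$

The function $\psi$ is jointly smooth in $(A,\nu,\xi)$, so its derivatives are uniformly bounded. By compactness, $v(A)=\min_\nu(1-1/M)$ is positive for every $A>0$.

In stage $j$, define

$$
V_k=z_k+2^{-j}\psi_{A_j,\nu_k}(2^jz_k-L_k).
$$

With $\psi=\psi_{A_j,\nu_k}$, its increment is

$$
V_{k+1}-V_k=2^{-j}I_k+e_k,\qquad I_k=Z+\psi(\xi+Z-\ell_k)-\psi(\xi),
$$

where $e_k$ accounts for the change of parameters. Inside a stage, $|e_k|\le C2^{-j}|\nu_{k+1}-\nu_k|$, and $\nu_k$ is monotone. At the last step of a stage, $|e_k|\le C2^{-j}$. Thus $\sum_k|e_k|<\infty$.

Taylor's formula, (17) and (18) give

$$
\mathbb E[I_k\mid z_k]\ge\ell_k\big(v(A_j)-Ce^{-d_k}-o_j\big),
$$

where $o_j\downarrow0$ is deterministic and independent of the amplitudes. Over one stage, $\sum_k\ell_k=T_j$ and $\sum_k\ell_ke^{-d_k}\le C$.

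Now choose $A_j\to0$ so slowly that

$$
v(A_j)\ge2o_j\ \text{ eventually},\qquad \sum_jv(A_j)2^{-j}T_j=\infty.
$$

By (15), this is achieved by holding each successive amplitude for sufficiently many stages. The conditional means of $2^{-j}I_k$ then sum to $+\infty$.

The conditional variances are at most $C4^{-j}/k\le C\tau_k$, which is summable. The martingale part therefore converges, and $V_k\to+\infty$ almost surely. Since $V_k-z_k\to0$, also $z_k\to+\infty$.

Finally, $\sum_k\mathbb E|z_{k+1}-z_k|^2<\infty$, so the angular steps tend to zero. Both conclusions pass to the true chain through the coupling. As $y_k\to0$, every point of the circle of minimizers is an accumulation point. ∎
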